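\documentclass[10pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.4cm]{geometry}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newcommand{\E}{\mathbb E}
\renewcommand{\P}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\Fc}{\mathcal F}
\newcommand{\Ic}{\mathcal I}
\newcommand{\Vc}{V^{N,\mathrm{cent}}}
\newcommand{\Vd}{V^{N,\mathrm{dec}}}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Assumption}[Theorem]{Assumption}
\newtheorem{Remark}[Theorem]{Remark}

\title{Sharp observation thresholds for decentralized control of heterogeneous linear--quadratic mean-field systems with common noise}
\author{Claude}
\date{Autonomous unpublished manuscript}

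\begin{document}
\maketitle

\begin{abstract}
We determine when decentralized strategies for $N$ heterogeneous linear--quadratic agents can come within $o(1/N)$ of the centralized value. States are scalar, the data are deterministic, piecewise Lipschitz and non-degenerate, and the private volatility is an affine function of the agent's own state. Each agent observes its initial state, its own noise, the common noise, and its interaction field corrupted by white noise of amplitude $\nu$. The answer depends on an index $r$, the degree of a polynomial interpolation problem that links the continuum Riccati kernel to the common-noise loading. If $2^{\ell-1}\le r<2^\ell$ for an integer $\ell\ge1$, the optimal gap is $o(1/N)$ if and only if $\nu=o(N^{1/2-2^\ell})$. The possible thresholds are thus $N^{-3/2},N^{-7/2},N^{-15/2},\dots$, and all of them occur. If $r=\infty$, the gap has exact order $1/N$ at every polynomial noise level. The lower bounds cover all nonlinear strategies, including signalling strategies. When the volatility slope identifies the agents' data, the gap at $\nu=0$ is zero for every $N$.
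\end{abstract}

\section{Introduction}

A main use of mean-field control is to produce strategies that a large population can implement with little information. For heterogeneous linear--quadratic systems, the continuum problem was solved in \cite{DFP} and, with common noise, in \cite{FM}. Ahmed \cite{Ahmed} compared it quantitatively with the $N$-agent social planner problem. He also considered agents who observe their own state, their own noise and the common noise. In that class he proved that a lift of the continuum feedback is asymptotically optimal, with an error bound that is at best of order $N^{-1/2}$ \cite[Corollary 11.7, Theorem 11.8]{Ahmed}.

Better upper bounds are known in related models. The order $N^{-1/2}$ of \cite{HCM} was improved to $1/N$ in \cite{AM,HY} for exchangeable agents or subpopulations, and in \cite{JL} for heterogeneous convex costs with uncoupled dynamics. The gap is zero when the relevant empirical averages are shared among all agents \cite{AM,AA}. At the other extreme, finite teams whose members observe only their initial state and their own noise are solved in \cite{WZFL}.

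We ask how far below $1/N$ one can go with the information allowed in \cite{Ahmed}. An agent who knows its state and its noises can compute the field that the others exert on it. Under heterogeneity, this field is usually not the average that enters its optimal feedback. Under multiplicative noise, however, its quadratic variation is another average of the states, and the procedure can be repeated. This effect is familiar in singular filtering \cite{JLG,CKX}. It relies on very fine features of the observed path, so we add a noise of amplitude $\nu$ to the observation of the field and study the optimal gap $\Delta_N(\nu)$ jointly in $N$ and $\nu$. Controls affect the observations of the other agents, so one cannot restrict attention to linear strategies \cite{Wit}.

Our \textbf{main contributions}, all under Assumption~\ref{ass}, are the following. Let $G$ be the drift kernel, $E$ the slope of the private volatility, $\Sigma$ the common-noise loading and $\bar K$ the continuum Riccati kernel. Let $r$ be the least degree for which each function $v\mapsto\bar K_t(u,v)/G(u,v)$ is a polynomial in $G(u,v)E(v)^2\Sigma(v)$, with $r=\infty$ if there is none.

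\begin{enumerate}
\item We prove that, if $\ell\ge1$ and $r\ge2^{\ell-1}$, every decentralized strategy loses at least $c/N$ as long as $\nu\gtrsim N^{1/2-2^\ell}$. When $r=\infty$, no polynomial precision improves on the order $1/N$, which is always achievable.
\item We construct strategies that lose $o(1/N)$ when $r<2^\ell$ and $\nu=o(N^{1/2-2^\ell})$. The two results match, without logarithmic factors (Theorem~\ref{thm:main}). The common noise leaves $\bar K$ unchanged, but it can turn $r=\infty$ into $r=1$.
\item As complements, we show that the lifted feedback of \cite{Ahmed} has a gap of exact order $1/N$ when $r\ge1$, and that $\Delta_N(0)=0$ for every $N$ when $|E|$ identifies the data of an agent. In particular, the lower bound cannot be extended to $\nu=0$, even when $r=\infty$.
\end{enumerate}

The exponents have a simple origin. The agent follows the fluctuation of its field on a time mesh $h_0=\nu\sqrt N$. The next averages perturb the volatility of that fluctuation by only $N^{-1/2}$, so they can be followed on the mesh $h_1=\sqrt{Nh_0}$, and so on. Each step doubles the number of accessible moments, and the common noise then converts the moment of order $m+1$ into a linear average with a weight of degree $m$.

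Square-root losses of resolution are known for a fixed diffusion observed with noise \cite{GJ,Reiss} and in stochastic volatility models \cite{Hoff}. Our upper bound iterates the covariance estimator of Zhou \cite{Zhou}. Our lower bound uses a strongly mean-reverting drift that is paid for by Girsanov's theorem, an idea from asymptotic coupling \cite{Hairer}. We apply it with a different rate on each layer of moments, uniformly over the controls.

Our model is a subclass of that of \cite{Ahmed}: states are scalar, the data are deterministic, and the volatility depends neither on the control nor on the other agents. Sections~\ref{sec:not} and~\ref{sec:problem} introduce it and state the main theorem. Section~\ref{sec:prelim} derives the hierarchy of fluctuations. Sections~\ref{sec:lower} and~\ref{sec:upper} prove the lower and upper bounds, and Section~\ref{sec:exact} contains the complements.

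\section{Notations and functional framework}\label{sec:not}

\begin{itemize}
\item The label set $I=[0,1]$ is divided into finitely many intervals of positive length, called blocks. We write $\bar I$ for the disjoint union of their closures. \emph{Lipschitz} means Lipschitz on $\bar I$ or $\bar I^2$, so jumps between blocks are allowed. We set $u_i=i/N$, $f_i=f(u_i)$ and $G_{ij}=G(u_i,u_j)$. Grid averages of Lipschitz functions differ from their integrals by $O(1/N)$.
\item The norm $|\cdot|$ is the Euclidean norm, \emph{without} normalization by $N$. Quadratic covariation is denoted by $[\cdot,\cdot]$. The map $\chi_R$ truncates each coordinate to $[-R,R]$.
\item The Brownian motions $W^0$, $W^i$, $\mathsf V^i$ and the initial states $\xi^i$, $1\le i\le N$, are real-valued and independent. They generate the augmented filtration $(\Fc_t)$, and $W^0$ generates $(\Fc^0_t)$.
\item The letter $c$ denotes positive constants independent of $N$. Except in Proposition~\ref{prop:exact}, $N$ is assumed large. A family of random variables is $O_*(a)$ if, for every $p<\infty$, its $L^p$ norms are at most $c_pa$, uniformly in $N$, in time and in the agent indices. We write $\Xi=O_s(a,a')$ if $\Xi=O_*(a)$ and $\E[\Xi\mid\Fc_s]=O_*(a')$.
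\end{itemize}

\section{Problem formulation and main theorem}\label{sec:problem}

\subsection{State equation and information classes}

An admissible control is a square-integrable, $(\Fc_t)$-progressive process $\alpha$ with values in $\R^N$. The states satisfy $X^i_0=\xi^i$ and
\begin{equation}\label{eq:state}
dX^i_t=\Big(A_i+B_iX^i_t+\frac1N\sum_jG_{ij}X^j_t+C_i\alpha^i_t\Big)dt+\sigma(u_i,X^i_t)\,dW^i_t+\Sigma_i\,dW^0_t,
\end{equation}
where $\sigma(u,x)=D(u)+E(u)x$. The social cost is
\[
J^N(\alpha)=\E\Big[\int_0^T\Big(\mathfrak q(X_t)+\frac{|\alpha_t|^2}N\Big)dt+\mathfrak h(X_T)\Big],
\qquad
\mathfrak q(x)=\frac1N\sum_iQ_ix_i^2+\frac1{N^2}\sum_{i,j}G^Q_{ij}x_ix_j,
\]
and $\mathfrak h$ is defined in the same way from $(H,G^H)$. Its infimum is $\Vc$. We set
\[
\rho(u,v):=G(u,v)E(v)^2\Sigma(v).
\]

\begin{Assumption}\label{ass}\leavevmode
\begin{enumerate}
\item[(i)] The coefficients and kernels are deterministic, time-independent and Lipschitz. The kernels $G^Q,G^H$ are symmetric, $Q,H\ge0$, and $\mathfrak q,\mathfrak h\ge0$ for every $N$.
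\item[(ii)] The functions $C,E$ do not vanish on $\bar I$, and $G$ does not vanish on $\bar I^2$.
\item[(iii)] The $\xi^i$ have a common law, with infinite support and moments of all orders.
\item[(iv)] The number $q(u)\in\{1,2,\dots,\infty\}$ of values taken by $\rho(u,\cdot)$ is constant on each closed block.
\end{enumerate}
\end{Assumption}

This assumption is in force throughout. Item (iv) is automatic for finite-type data and when $\Sigma=0$. It also holds when no $\rho(u,\cdot)$ is blockwise constant.

\begin{Definition}[Noisy decentralized information]\label{def:info}
For $\nu\ge0$, the field acting on agent $i$ and its observation are
\[
Z^i_t:=\frac1N\sum_{j\ne i}G_{ij}X^j_t,\qquad \mathcal O^i_t:=\int_0^tZ^i_s\,ds+\nu\mathsf V^i_t.
\]
Let $\mathcal A^N(\nu)$ be the set of admissible controls such that each $\alpha^i$ is progressive for the completed filtration of $(\xi^i,W^i,W^0,\mathcal O^i)$. We set
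\[
\Delta_N(\nu):=\inf_{\alpha\in\mathcal A^N(\nu)}J^N(\alpha)-\Vc\ge0.
\]
\end{Definition}

Agent $i$ can solve its own state equation with $d\mathcal O^i$ in place of $Z^idt$. The solution $\widehat X^i$ satisfies
\begin{equation}\label{eq:Xhat}
\widehat X^i_t-X^i_t=\nu\Phi^i_t\int_0^t\frac{d\mathsf V^i_s}{\Phi^i_s}=O_*(\nu),
\qquad
\Phi^i_t:=\exp\Big(\big(B_i+\tfrac1NG_{ii}-\tfrac12E_i^2\big)t+E_iW^i_t\Big).
\end{equation}
Conversely, $(X^i,W^i,W^0,\alpha^i)$ determines $Z^i$. Thus $\nu=0$ corresponds to the observation of $(\xi^i,W^i,W^0,X^i)$ in \cite[Definition 11.1]{Ahmed}, whose value we denote by $\Vd$.

As in \cite{Ahmed}, the observation filtration depends on the control. Our lower bound holds for the whole class just defined. The strategies in our upper bounds all have uniquely solvable closed loops.

\subsection{The Riccati system}

Set $\Lambda_t=B-C^2K_t$. In our model the continuum system of \cite[Section 6]{Ahmed} reads
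\begin{equation}\label{eq:ric}
\begin{aligned}
-\dot K={}&Q+(2B+E^2)K-C^2K^2,\\
-\dot{\bar K}(u,v)={}&G^Q(u,v)+(\Lambda(u)+\Lambda(v))\bar K(u,v)+K(u)G(u,v)+G(v,u)K(v)\\
&+\int_I\big[G(w,u)\bar K(w,v)+\bar K(u,w)G(w,v)-\bar K(u,w)C(w)^2\bar K(w,v)\big]dw,\\
-\dot Y(u)={}&\big(K(A+DE)+\Lambda Y\big)(u)+\int_I\big[G(w,u)Y(w)+\bar K(u,w)(A-C^2Y)(w)\big]dw,
\end{aligned}
\end{equation}
with terminal value $(H,G^H,0)$. By \cite[Theorem 6.10]{Ahmed}, it has a global solution, continuous in time with values in $L^2$, with $K$ bounded and $\bar K$ symmetric.

We also use the fundamental relation of \cite[Proposition 7.3]{Ahmed}. Let $(P^N,p^N)$ be the quadratic and linear coefficients of the centralized value function. Set $K^N_i=NP^N_{ii}$, $\bar K^N_{ij}=N^2P^N_{ij}$ for $i\neq j$, and $Y^N_i=Np^N_i$. For every admissible control,
\begin{equation}\label{eq:fund}
N\big(J^N(\alpha)-\Vc\big)=\E\int_0^T|\beta_t|^2dt,
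\qquad
\beta^i:=\alpha^i+C_i\Big(K^N_iX^i+\frac1N\sum_{j\ne i}\bar K^N_{ij}X^j+Y^N_i\Big).
\end{equation}
This is a completion of squares, which the additional noises $\mathsf V^i$ do not affect.

\begin{Lemma}[Pointwise Riccati consistency]\label{lem:ric}
The functions $K_t,\bar K_t,\partial_t\bar K_t,Y_t$ are bounded and Lipschitz, uniformly in $t$. Uniformly in $t$ and $i\ne j$,
\[
|K^N_i-K(u_i)|+|\bar K^N_{ij}-\bar K(u_i,u_j)|+|Y^N_i-Y(u_i)|\le c/N.
\]
\end{Lemma}

The proof is given in Appendix~\ref{app:ric}.

\subsection{The interpolation degree and the threshold}

\begin{Definition}[Interpolation degree]
Let $r$ be the least non-negative integer such that, for every $(t,u)\in[0,T]\times\bar I$, there are real numbers $p_m(t,u)$ with
\begin{equation}\label{eq:interp}
\bar K_t(u,v)=G(u,v)\sum_{m=0}^rp_m(t,u)\rho(u,v)^m,\qquad v\in\bar I.
\end{equation}
We set $r=\infty$ if there is no such integer.
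\end{Definition}

\begin{Theorem}[Sharp observation threshold]\label{thm:main}
Under Assumption~\ref{ass}, the following statements hold for every integer $\ell\ge1$.
\begin{enumerate}
\item[(i)] For all large $N$ and all $\nu\ge0$, $\Delta_N(\nu)\le c/N$.
\item[(ii)] Suppose that $r\ge2^{\ell-1}$. For every $c_0>0$ there is $c_1>0$ such that, for all large $N$,
\[
\Delta_N(\nu)\ge c_1/N\qquad\text{whenever }\nu\ge c_0N^{1/2-2^\ell}.
\]
\item[(iii)] If $r<2^\ell$ and $\nu_N=o(N^{1/2-2^\ell})$, then $N\Delta_N(\nu_N)\to0$.
\end{enumerate}
Consequently, if $1\le r<\infty$ and $\ell=\lceil\log_2(r+1)\rceil$, then
\[
N\Delta_N(\nu_N)\longrightarrow0\quad\Longleftrightarrow\quad\nu_N\,N^{2^\ell-1/2}\longrightarrow0.
\]
If $r=\infty$, then $\Delta_N(N^{-a})\asymp1/N$ for every $a>0$, with a lower constant that may depend on $a$.
\end{Theorem}

\begin{Remark}[Every threshold occurs]\label{rem:example}
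Take $G=C=1$, $A=B=D=Q=H=0$, $G^Q=0$, and
\[
E(u)=1+u,\qquad\Sigma(u)=\frac{\varsigma u}{(1+u)^2},\qquad\mathfrak h(x)=\Big(\frac1N\sum_i\psi(u_i)x_i\Big)^2,
\]
with $\psi$ Lipschitz and non-constant. Then $\rho(u,v)=\varsigma v$, $K=0$ and $\bar K_t(u,v)=a_t\psi_t(u)\psi_t(v)$, where
\[
\psi_t=\psi+(e^{T-t}-1)\int_I\psi,\qquad a_t^{-1}=1+\int_t^T\!\!\int_I\psi_s^2\,du\,ds.
\]
If $\varsigma\ne0$ and $\psi(u)=u^d$, then $r=d$. The threshold is $N^{-3/2}$ for $d=1$, $N^{-7/2}$ for $d=2,3$, and $N^{-15/2}$ for $4\le d\le7$. If $\psi$ is not a polynomial, or if $\varsigma=0$, then $r=\infty$.
\end{Remark}

\begin{Remark}[Finite-type models]
Suppose that there are $M\ge2$ types and that each row of $\rho$ has $M$ distinct entries. Lagrange interpolation gives $r\le M-1$. Since $\bar K_T=G^H$, equality holds for all $G^H$ outside a proper linear subspace. If instead $\Sigma=0$, then $r=\infty$ as soon as one row of $G^H$ is not proportional to the corresponding row of $G$. Exchangeable models have $r=0$, so the lower bound is a consequence of heterogeneity.
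\end{Remark}

\section{Preliminary structural results}\label{sec:prelim}

\subsection{Comparison with conditionally independent copies}

The continuum feedback $\phi$, the closed-loop drift $b$ and the conditional mean $\mu$ are defined by
\begin{gather*}
\phi_t(u,x)=-C(u)\Big(K_t(u)x+\int_I\bar K_t(u,v)\mu_t(v)dv+Y_t(u)\Big),\\
b_t(u,x)=A(u)+B(u)x+\int_IG(u,v)\mu_t(v)dv+C(u)\phi_t(u,x),\\
d\mu_t(u)=b_t(u,\mu_t(u))\,dt+\Sigma(u)\,dW^0_t,\qquad\mu_0=\E\xi^1.
\end{gather*}
The last equation is linear. By Gronwall's lemma, the supremum and the Lipschitz constant of $\mu_t$ are at most $c(1+\sup_s|W^0_s|)$. Let
\[
d\widetilde X^j_t=b_t(u_j,\widetilde X^j_t)dt+\sigma(u_j,\widetilde X^j_t)dW^j_t+\Sigma_jdW^0_t,\qquad\widetilde X^j_0=\xi^j.
\]
Given $\Fc^0_T$, these processes are independent with means $\mu(u_j)$. Moreover $\sup_t|\widetilde X^j_t|=O_*(1)$. For an admissible control, set
\[
\delta:=X-\widetilde X,\qquad\eta^j:=\alpha^j-\phi(u_j,X^j),\qquad
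\theta^i_t:=\frac1{\sqrt N}\sum_{j\ne i}\bar K_t(u_i,u_j)\big(X^j_t-\mu_t(u_j)\big).
\]
We write the drift of $X^j$ as $b_t(u_j,X^j_t)+e^j_t$.

\begin{Lemma}[Stability]\label{lem:stab}
With constants that do not depend on the control, and for $p\ge2$,
\begin{gather}
|e_t|\le c|\eta_t|+c|\delta_t|+O_*(1),\qquad
|\theta^i_t|+|\beta_t-\eta_t|\le c|\delta_t|+O_*(1),\label{eq:s1}\\
\big|\sqrt N(\beta^i_t-\eta^i_t)-C_i\theta^i_t\big|\le N^{-1/2}\big(c|\delta_t|+O_*(1)\big),\label{eq:s2}\\
\E\sup_{s\le t}|\delta_s|^p\le c_p+c_p\,\E\Big(\int_0^t|\eta_s|^2ds\Big)^{p/2}.\label{eq:s3}
\end{gather}
\end{Lemma}

\begin{proof}
For bounded deterministic weights $a_j$, the conditional Marcinkiewicz--Zygmund inequality and Cauchy--Schwarz give
\[
\Big|N^{-1/2}\sum_ja_j(X^j_t-\mu_t(u_j))\Big|\le c|\delta_t|+O_*(1).
\]
This bounds $\theta^i$. Since $e^j=C_j\eta^j+\frac1N\sum_kG_{jk}X^k-\int_IG(u_j,v)\mu(v)dv$, it also bounds $e$, after replacing the integral by a grid average. The same replacement and Lemma~\ref{lem:ric} bound the left-hand side of \eqref{eq:s2} by
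\[
cN^{-1/2}\big(1+|X^i_t|+N^{-1/2}|X_t|+\sup\nolimits_s|W^0_s|\big).
\]
This proves \eqref{eq:s2}, and summing squares over $i$ completes \eqref{eq:s1}. Finally,
\[
d\delta^j=(\Lambda(u_j)\delta^j+e^j)dt+E_j\delta^jdW^j,\qquad\delta_0=0.
\]
The Burkholder--Davis--Gundy (BDG) constants in $\R^N$ do not depend on $N$, so Gronwall's lemma gives \eqref{eq:s3}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(i)]
The control $\alpha^i=\phi(u_i,\widetilde X^i)$ belongs to every $\mathcal A^N(\nu)$ and satisfies $|\eta|\le c|\delta|$. By \eqref{eq:s3} and Gronwall's lemma, $\E\sup_t|\delta_t|^2\le c$. We conclude by \eqref{eq:s1} and \eqref{eq:fund}.
\end{proof}

\subsection{The hierarchy of fluctuations}

Fix an agent $i$, called the observer. A \emph{test function} $f(t,v,x)$ is a polynomial in $x$ whose coefficients are deterministic, bounded, and $C^1$ in $t$ with bounded derivatives. Estimates below depend on $f$ only through its degree and these bounds. We write $f'=\partial_xf$ and
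\[
S_t(f):=\frac1N\sum_{j\ne i}f(t,u_j,X^j_t),\qquad
\bar S_t(f):=\frac1N\sum_{j\ne i}\E\big[f(t,u_j,\widetilde X^j_t)\mid\Fc^0_T\big],\qquad
\zeta(f):=\sqrt N\big(S(f)-\bar S(f)\big).
\]
The process $\bar S(f)$ is $(\Fc^0_t)$-adapted and does not depend on the control. If $f'=0$, then $\zeta(f)=0$.

\begin{Lemma}[Dynamics of the fluctuations]\label{lem:fluct}
Let $M(f)=N^{-1/2}\sum_{j\ne i}\int_0^\cdot(\sigma f')(t,u_j,X^j_t)dW^j_t$. Then
\begin{equation}\label{eq:zeta}
d\zeta(f)=\mathfrak b(f)\,dt+\zeta(\Sigma f')\,dW^0+dM(f),\qquad d[M(f),M(g)]=S(\sigma^2f'g')\,dt.
\end{equation}
If $\int_0^T|\eta|^2dt=O_*(1)$, then $\sup_t|S_t(f)|$, $\sup_t|\zeta_t(f)|$ and $\int_0^T\mathfrak b(f)^2dt$ are $O_*(1)$. If $|\eta_t|=O_*(1)$, then also $\mathfrak b_t(f)=O_*(1)$.
\end{Lemma}

\begin{proof}
Let $\mathcal Lf=\partial_tf+bf'+\frac12(\sigma^2+\Sigma^2)f''$. Conditioning It\^o's formula on $\Fc^0_T$ gives $d\bar S(f)=\bar S(\mathcal Lf)dt+\bar S(\Sigma f')dW^0$. Hence \eqref{eq:zeta} holds with
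\[
\mathfrak b(f)=\zeta(\mathcal Lf)+N^{-1/2}\sum_{j\ne i}f'(t,u_j,X^j)e^j.
\]
By \eqref{eq:s3}, $\sup_t|\delta_t|=O_*(1)$. Since $|X^j|\le|\widetilde X^j|+|\delta|$, we get $\sup_t|S_t(f)|=O_*(1)$.

If $f$ has degree $d$, replacing $X$ by $\widetilde X$ changes $\zeta_t(f)$ by at most
\[
c|\delta_t|\Big(\frac1N\sum_j(1+|\widetilde X^j_t|+|\delta_t|)^{2d}\Big)^{1/2}=O_*(1).
\]
After the replacement, it is a normalized sum of conditionally independent centered variables. Thus $\zeta_t(f)=O_*(1)$. The same argument applies to $\mathcal Lf$, whose coefficients are $\Fc^0_T$-measurable with suprema $O_*(1)$. Therefore $|\mathfrak b_t(f)|\le O_*(1)+S_t(f'^2)^{1/2}|e_t|$, and the drift bounds follow from \eqref{eq:s1}. The BDG inequality in \eqref{eq:zeta} bounds $\sup_t|\zeta_t(f)|$.
\end{proof}

The test functions that matter to the observer are
\[
g_{k,m}(v,x):=E(v)^{-2}\rho(u_i,v)^m\,y(v,x)^k,\qquad y(v,x):=G(u_i,v)E(v)\sigma(v,x).
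\]
Since $\sigma y'=Ey$ and $\Sigma y'=\rho(u_i,\cdot)$, for $k,l\ge1$ we have
\begin{equation}\label{eq:algebra}
\sigma^2g'_{k,m}g'_{l,n}=kl\,g_{k+l,m+n},\qquad\Sigma g'_{k,m}=k\,g_{k-1,m+1}.
\end{equation}
Thus the private noises add the total degrees $k+m$, whereas the common noise preserves them. Write $\zeta_{k,m}=\zeta(g_{k,m})$ and $\bar Z^i=\frac1N\sum_{j\ne i}G_{ij}\mu(u_j)$. Then $\zeta_{0,m}=0$,
\begin{equation}\label{eq:link}
Z^i=\bar Z^i+N^{-1/2}\zeta_{1,0},\qquad\text{and, if }r<\infty,\qquad\theta^i_t=\sum_{m=0}^rp_m(t,u_i)\zeta_{1,m}(t).
\end{equation}

We record two consequences of Assumption~\ref{ass}(iv). First, the functions $G(u,\cdot)\rho(u,\cdot)^m$, $m<q(u)$, are linearly independent in $L^2(I)$. If $q(u)<\infty$, each higher power is a combination of them with coefficients bounded in $u$, by reduction modulo the polynomial whose roots are the values of $\rho(u,\cdot)$. Second, in \eqref{eq:interp} we may take $p_m=0$ for $m\ge q(u)$. The $p_m$ are then continuous on $[0,T]\times\bar I$, hence bounded.

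\section{Lower bound for all decentralized strategies}\label{sec:lower}

Suppose that $r\ge2^{\ell-1}$. At some point $(t,u)$, the functions
\begin{equation}\label{eq:indep}
\bar K_t(u,\cdot)\qquad\text{and}\qquad G(u,\cdot)\rho(u,\cdot)^m,\quad0\le m<\min(q(u),2^{\ell-1}),
\end{equation}
are linearly independent in $L^2(I)$. By continuity of their Gram determinant, this remains true on a compact rectangle $[t_0,t_1]\times\mathcal U$ with non-empty interior, where $\mathcal U$ lies inside one block. Let $q$ be the value of $q(u)$ on that block, and define
\[
\Ic_n:=\{(k,m):k\ge1,\ 0\le m<q,\ k+m\le2^n\},\qquad\Ic_{-1}:=\emptyset.
\]
We call $\Ic_n\setminus\Ic_{n-1}$ the $n$-th \emph{layer}.

For an observer with $u_i\in\mathcal U$, let $\mathcal B$ be the list of the $g_{k,m}$, $(k,m)\in\Ic_{\ell-1}$, ordered by layers and followed by $f_*(t,v,x)=\bar K_t(u_i,v)x$. Note that $\zeta(f_*)=\theta^i$. Set
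\[
\Gamma_t:=\big(S_t(\sigma^2f'g')\big)_{f,g\in\mathcal B},\qquad\bar\Gamma_t:=\big(\bar S_t(\sigma^2f'g')\big)_{f,g\in\mathcal B}.
\]

\begin{Lemma}[Non-degeneracy]\label{lem:gram}
Uniformly over $u_i\in\mathcal U$, $\sup_{t_0\le t\le t_1}(|\bar\Gamma_t|+|\bar\Gamma_t^{-1}|)=O_*(1)$.
\end{Lemma}

The proof is given in Appendix~\ref{app:gram}. We will show that, after a change of measure with density bounded in $L^2$, the observation can be produced without one of the Brownian motions that drive $\theta^i$.

\begin{proof}[Proof of Theorem~\ref{thm:main}(ii)]
Suppose that the statement fails. By \eqref{eq:fund}, along a sequence $N\to\infty$ there are $\nu\ge c_0N^{1/2-2^\ell}$ and $\alpha\in\mathcal A^N(\nu)$ with $\E\int_0^T|\beta|^2dt\to0$. A positive fraction of the labels lies in $\mathcal U$, so we can choose an observer $i=i(N)$ with $u_i\in\mathcal U$ and
\begin{equation}\label{eq:contra}
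N\,\E\int_0^T|\beta^i_t|^2dt\longrightarrow0.
\end{equation}
Let $\zeta=(\zeta_{k,m})_{(k,m)\in\Ic_{\ell-1}}$. Denote its layers by $\zeta^0=\zeta_{1,0},\zeta^1,\dots,\zeta^{\ell-1}$ and its drift by $\mathfrak b$. Let $\mathfrak b^*$ be the drift of $\theta^i$.

\medskip\noindent\textit{Step 1: localization.}
Estimates \eqref{eq:s1}, \eqref{eq:s3} and Gronwall's lemma give
\[
\E\sup_t|\delta_t|^2+\E\int_0^T|\eta|^2dt\le c.
\]
If we switch to the feedback $\phi$ when $\int_0^t|\eta|^2$ reaches a large constant, the system changes only on an event of small probability, and Lemma~\ref{lem:fluct} applies to the modified system. The suprema and drift integrals in that lemma are therefore bounded in probability for the original system.

Let $\tau$ be the minimum of $t_1$ and the first time $t\ge t_0$ at which one of
\[
\int_{t_0}^t(|\mathfrak b|^2+|\mathfrak b^*|^2)ds,\qquad|\zeta_t|,\qquad\sqrt N|\Gamma_t-\bar\Gamma_t|,\qquad|\bar\Gamma_t|+|\bar\Gamma_t^{-1}|,\qquad\Phi^i_t+1/\Phi^i_t
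\]
is at least $R$. We fix $R$, independent of $N$, such that $\P(\tau=t_1)\ge1/2$. From the first time at which the fourth quantity is at least $R$, we replace $\bar\Gamma$ by the identity matrix. It is then bounded with bounded inverse, still $(\Fc^0_t)$-adapted, and unchanged before $\tau$.

Let $L$ and $\bar L$ be the lower triangular Cholesky factors of $\Gamma$ and $\bar\Gamma$. The Cholesky map is Lipschitz on compact sets of positive definite matrices, so $|L-\bar L|\le cN^{-1/2}$ before $\tau$. On $[t_0,\tau]$ define
\[
d(\mathsf B,\mathsf B^*)=L^{-1}d\big(M(f)\big)_{f\in\mathcal B},
\]
where $\mathsf B^*$ is the last coordinate. After $\tau$, continue with the increments of distinct $W^j$, $j\ne i$. By L\'evy's theorem, the increments of $(\mathsf B,\mathsf B^*,\mathsf V^i,W^i,W^0)$ after $t_0$ form a standard $(\Fc_t)$-Brownian motion. Before $\tau$,
\[
d\zeta=\mathfrak b\,dt+\mathcal D\zeta\,dW^0+L^\circ d\mathsf B,\qquad
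d\theta^i=\mathfrak b^*dt+L^*d\mathsf B+L^{**}d\mathsf B^*,
\]
where $L^\circ,L^*,L^{**}$ are the blocks of $L$. By \eqref{eq:algebra}, $\mathcal D$ is a bounded deterministic matrix, and $(\mathcal Dz)^n$ depends only on $z^0,\dots,z^n$.

\medskip\noindent\textit{Step 2: a closed truncation of the hierarchy.}
The rows of $L$ in layer $n$ depend only on the principal block of $\Gamma$ indexed by $\Ic_n$. For $n\le\ell-2$, \eqref{eq:algebra} shows that this block equals
\[
\bar\Gamma_t|_{\Ic_n}+N^{-1/2}\mathcal H_n(\zeta^0_t,\dots,\zeta^{n+1}_t),
\]
where $\mathcal H_n$ is a bounded deterministic linear map into the symmetric matrices.

Define a matrix $\widetilde L_t(z)$, of the size of $L^\circ$, as follows. Its rows in layer $n\le\ell-2$ are those of the Cholesky factor of the last display, with $\chi_R(z)$ in place of $\zeta_t$. Its rows in layer $\ell-1$ are those of $\bar L^\circ_t$. Then $\widetilde L_t(z)$ is $(\Fc^0_t)$-adapted and Lipschitz in $z$. It is within $cN^{-1/2}$ of $\bar L^\circ_t$, so it has a bounded inverse. Before $\tau$,
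\begin{equation}\label{eq:rows}
|(L^\circ-\widetilde L(z))^n|\le
\begin{cases}
cN^{-1/2}\sum_{k\le n+1}|\zeta^k-z^k|,&n\le\ell-2,\\
cN^{-1/2},&n=\ell-1.
\end{cases}
\end{equation}

\medskip\noindent\textit{Step 3: tracking the true fluctuations.}
Set $\lambda_n=N^{2^{\ell-n}-1}$, so that $\lambda_\ell=1$ and $\lambda_n=N\lambda_{n+1}^2$. Let $\lambda$ be the diagonal matrix that multiplies layer $n$ by $\lambda_n$. On $[t_0,\tau]$ solve
\[
dz=\big(\mathfrak b+\lambda(\zeta-z)\big)dt+\mathcal Dz\,dW^0+\widetilde L(z)\,d\mathsf B,\qquad z_{t_0}=\zeta_{t_0}.
\]
The error $\varepsilon=\zeta-z$ starts from zero and satisfies
\[
d\varepsilon^n=-\lambda_n\varepsilon^ndt+(\mathcal D\varepsilon)^ndW^0+(L^\circ-\widetilde L(z))^nd\mathsf B.
\]
Let $a_n=\E\int_{t_0}^\tau|\varepsilon^n|^2dt$ for $n<\ell$, and $a_\ell=1$. These numbers are finite. It\^o's formula for $|\varepsilon^n|^2$ and \eqref{eq:rows} give
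\[
2\lambda_na_n\le c\sum_{k\le n}a_k+\frac cNa_{n+1}.
\]
Put $x_n=\lambda_n^2a_n$ and multiply by $\lambda_n$. Since $\lambda_n/\lambda_k^2\le1/N$ for $k\le n<\ell$, we get
\[
x_n\le\frac cN\max_{k<\ell}x_k+c\,x_{n+1},\qquad x_\ell=1.
\]
Iterating gives $\max_{k<\ell}x_k\le c+cN^{-1}\max_{k<\ell}x_k$. Thus, for large $N$,
\begin{equation}\label{eq:track}
\E\int_{t_0}^\tau|\lambda\varepsilon|^2dt\le c.
\end{equation}

\medskip\noindent\textit{Step 4: change of measure.}
Before $\tau$, define
\[
\gamma=\widetilde L(z)^{-1}(\mathfrak b+\lambda\varepsilon),\qquad
\gamma^*=\frac{\mathfrak b^*-\bar L^*\gamma}{\bar L^{**}},\qquad
\gamma^{\rm o}=\frac{\varepsilon^0}{\nu\sqrt N}.
\]
The hypothesis on $\nu$ says exactly that $\nu\sqrt N\ge c_0/\lambda_0$. By \eqref{eq:track}, the energy
\[
\int_{t_0}^\tau(|\gamma|^2+|\gamma^*|^2+|\gamma^{\rm o}|^2)dt
\]
has bounded expectation. Let $\tau'$ be the minimum of $\tau$ and the time at which the accumulated energy reaches $R'$. We fix $R'$, independent of $N$, such that $\Omega':=\{\tau'=t_1\}$ has probability at least $1/4$.

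Let $(\widehat{\mathsf B},\widehat{\mathsf B}^*,\widehat{\mathsf V})$ be the increments of $(\mathsf B,\mathsf B^*,\mathsf V^i)$ after $t_0$, plus $\int_{t_0}^{\cdot\wedge\tau'}(\gamma,\gamma^*,\gamma^{\rm o})dt$. Girsanov's theorem gives an equivalent probability $\widehat\P$ under which these processes, together with the increments of $W^i$ and $W^0$, form a standard $(\Fc_t)$-Brownian motion. The density $d\P/d\widehat\P$ has second moment at most $e^{R'}$ under $\widehat\P$. Hence, for every event $\mathcal E$,
\begin{equation}\label{eq:contig}
\P(\mathcal E)^2\le e^{R'}\,\widehat\P(\mathcal E).
\end{equation}
Under $\widehat\P$, the process $\widehat{\mathsf B}^*$ is independent of
\[
\mathcal G:=\Fc_{t_0}\vee\sigma(W^0,W^i,\widehat{\mathsf B},\widehat{\mathsf V}).
\]
On $[t_0,t_1]$, starting from $(\zeta_{t_0},\mathcal O^i_{t_0})$, consider the strong solution of
\[
d\widehat z=\mathcal D\widehat z\,dW^0+\widetilde L(\widehat z)\,d\widehat{\mathsf B},\qquad
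d\widehat{\mathcal O}=(\bar Z^i+N^{-1/2}\widehat z^{\,0})dt+\nu\,d\widehat{\mathsf V}.
\]
It is $\mathcal G$-measurable. By pathwise uniqueness and \eqref{eq:link}, $\widehat z=z$ and $\widehat{\mathcal O}=\mathcal O^i$ on $\Omega'$.

\medskip\noindent\textit{Step 5: the observer misses a Gaussian term.}
Let $X^\circ$ solve the observer's state equation from $X^i_{t_0}$, with control $\alpha^i$ and with $\bar Z^i$ in place of $Z^i$. Then
\[
\sqrt N(X^i_t-X^\circ_t)=\Phi^i_t\int_{t_0}^t\frac{\zeta^0_s}{\Phi^i_s}\,ds.
\]
By \eqref{eq:fund} and Lemma~\ref{lem:ric}, up to an error of order $N^{-1/2}$ in $L^2$,
\begin{equation}\label{eq:betasplit}
\sqrt N\beta^i_t=\Pi_t+C_iK^N_{i,t}\Phi^i_t\int_{t_0}^t\frac{\zeta^0_s}{\Phi^i_s}ds+C_i\theta^i_t.
\end{equation}
Here $N^{-1/2}\Pi$ is $\beta^i$ with $X^i$ replaced by $X^\circ$ and each other $X^j$ replaced by $\mu(u_j)$. Because $\alpha\in\mathcal A^N(\nu)$, $\Pi$ is a measurable function of time, of the past up to $t_0$, and of the paths of $W^0,W^i,\mathcal O^i$ up to $t_1$.

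We make three substitutions in \eqref{eq:betasplit}. We replace $\mathcal O^i$ by $\widehat{\mathcal O}$ in $\Pi$, we replace $\zeta^0$ by $\widehat z^{\,0}$, and we replace $\theta^i_t$ by
\[
\theta^i_{t_0}+\int_{t_0}^t\bar L^*d\widehat{\mathsf B}+\int_{t_0}^t\bar L^{**}d\widehat{\mathsf B}^*.
\]
On $\Omega'$, the first substitution changes nothing. The second has an $L^2$ error $O(1/\lambda_0)$, by \eqref{eq:track}. By the choice of $\gamma^*$, the error in the third is a martingale with bracket $O(1/N)$. We obtain
\begin{equation}\label{eq:Psi}
\E\Big[\mathbf 1_{\Omega'}\int_{t_0}^{t_1}|\sqrt N\beta^i_t-\Psi_t|^2dt\Big]\longrightarrow0,
\qquad\Psi_t=\mathcal R_t+C_i\int_{t_0}^t\bar L^{**}d\widehat{\mathsf B}^*,
\end{equation}
where $\mathcal R_t$ is $\mathcal G$-measurable.

Let $t\ge(t_0+t_1)/2$. Under $\widehat\P$ and given $\mathcal G$, the variable $\Psi_t$ is Gaussian with variance bounded below. Hence $\widehat\P(|\Psi_t|\le\kappa)\le c\kappa$. By \eqref{eq:contig}, we can fix $\kappa>0$, independent of $N$, such that $\P(|\Psi_t|\le\kappa)\le1/8$. Then $\E[\mathbf 1_{\Omega'}\Psi_t^2]\ge\kappa^2/8$, which contradicts \eqref{eq:contra} and \eqref{eq:Psi}.
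\end{proof}

\begin{Remark}[Signalling]
The controls of the other agents enter the proof only through the bound on $\E\int|\eta|^2dt$. The lower bound therefore remains true if all agents with labels outside $\mathcal U$ have full information.
\end{Remark}

\section{Strategies below the threshold}\label{sec:upper}

\subsection{Recursive estimation of covariations}

Call an It\^o process \emph{regular} if its value, its drift and the density of its bracket are $O_*(1)$. Products of regular processes are regular. By Lemma~\ref{lem:fluct}, all the $\zeta_{k,m}$ are regular when $|\eta_t|=O_*(1)$.

All meshes below have the form $T2^{-n}$ and tend to zero as $N\to\infty$. A \emph{statistic at time $t$} is a Borel function of the paths of $(W^0,\mathcal O^i)$ up to $t$. The functions that we construct do not depend on the control.

\begin{Definition}
A regular process $U$ is \emph{resolved at mesh $h$} if, at each time $t\in\{h,2h,\dots,T\}$, there is a statistic $\widehat U_t$ with $\widehat U_t-U_t=O_{t-h}(\sqrt h,h)$.
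\end{Definition}

The error may be as large as one increment of $U$, but its conditional bias must be much smaller. This property can be iterated without loss. A process resolved at one mesh is resolved at every coarser mesh, and $W^0$ is resolved at every mesh.

\begin{Lemma}[Estimation rules]\label{lem:rules}
Let $U,U'$ be regular, and let $[s,t]$ range over the cells of a grid of mesh $h'\ge h$.
\begin{enumerate}
\item[(a)] If $U,U'$ are resolved at mesh $h$, then so is $UU'$.
\item[(b)] If $U$ is resolved at mesh $h$, a statistic at time $t$ estimates $\int_s^tU$ with error $O_s(h\sqrt{h'},hh')$.
\item[(c)] If $U,U'$ are resolved at mesh $h$ and $h'\ge c\sqrt h$, a statistic at time $t$ estimates $[U,U']_t-[U,U']_s$ with error $O_s(\sqrt{hh'},\sqrt h\,h')$.
\item[(d)] If, on each cell, a statistic at time $t$ estimates $\int_s^tU$ with error $O_s(h'^{3/2},h'^2)$, then $U$ is resolved at mesh $h'$.
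\end{enumerate}
\end{Lemma}

\begin{proof}
Regularity gives $U_b-U_a=O_a(\sqrt{b-a},b-a)$ for $a<b$. Dividing the statistic by $h'$ therefore proves (d).

For (a), let $\epsilon=\widehat U_t-U_t$ and $\epsilon'=\widehat U'_t-U'_t$. Then
\[
\widehat U_t\widehat U'_t-U_tU'_t=U_{t-h}\epsilon'+U'_{t-h}\epsilon+O_*(h)=O_{t-h}(\sqrt h,h).
\]

For (b), use the Riemann sum of $\widehat U$ at right endpoints. Each of the $h'/h$ fine cells contributes an error $O_*(h^{3/2})$ with conditional mean $O_*(h^2)$. We add the conditional means and apply Burkholder's inequality to the centered terms.

For (c), write $s=k_0h$, $t=k_1h$, and use Zhou's statistic
\[
\sum_{k=k_0+3}^{k_1-1}\big(\widehat U_{kh}-\widehat U_{(k-1)h}\big)\big(\widehat U'_{(k+1)h}-\widehat U'_{(k-2)h}\big).
\]
Let $d_k$ be the increment of the martingale part of $U$ on $[(k-1)h,kh]$. Let $n_k$ be $\widehat U_{kh}-U_{kh}$ minus its conditional mean given $\Fc_{(k-1)h}$. Define $d'_k,n'_k$ in the same way. All four sequences are martingale differences of size $O_*(\sqrt h)$. Up to $O_*(h)$, the two factors in the sum are
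\[
d_k+n_k-n_{k-1}\qquad\text{and}\qquad d'_{k+1}+d'_k+d'_{k-1}+n'_{k+1}-n'_{k-2}.
\]
The remainders contribute $O_*(\sqrt h\,h')$ in total. Products with different indices form finitely many sums of martingale differences of size $O_*(h)$. These sums have conditional mean zero and size $O_*(\sqrt{hh'})$.

The products with equal indices are $d_kd'_k+n_kd'_k-n_{k-1}d'_{k-1}$. The last two terms telescope to $O_*(h)$. The first differs from the increment of $[U,U']$ on the $k$-th cell by another martingale difference of size $O_*(h)$. The three omitted cells contribute $O_*(h)$. Since $h\le c\sqrt h\,h'$, this proves (c).
\end{proof}

\begin{Proposition}[Resolution of the hierarchy]\label{prop:resolve}
Let $\nu_N=o(N^{1/2-2^\ell})$. There is a mesh $\bar h_N\to0$ at which $\zeta_{1,m}$ is resolved for all $m<2^\ell$ and all observers, under any controls with $|\eta_t|=O_*(1)$.
\end{Proposition}

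\begin{proof}
Choose $h_0\asymp\max(\nu_N\sqrt N,N^{-2^\ell})$ and $h_{n+1}\asymp\sqrt{Nh_n}$. Then
\[
h_\ell\asymp\big(N^{2^\ell-1}h_0\big)^{2^{-\ell}}\longrightarrow0.
\]
By \eqref{eq:link},
\[
\sqrt N\Big(\mathcal O^i_t-\mathcal O^i_s-\int_s^t\bar Z^i\Big)=\int_s^t\zeta_{1,0}+\nu_N\sqrt N(\mathsf V^i_t-\mathsf V^i_s).
\]
Rule (d) shows that $\zeta_{1,0}$ is resolved at mesh $h_0$.

\smallskip\noindent\textit{Common-noise step.}
We have $d[\zeta_{k,m},W^0]=k\zeta_{k-1,m+1}dt$. If $\zeta_{k,m}$ is resolved at mesh $h$, rules (c) and (d) resolve $\zeta_{k-1,m+1}$ at a mesh of order $\sqrt h$.

\smallskip\noindent\textit{Doubling step.}
Let $n<\ell$, and suppose that $\zeta_{k,0}$ is resolved at mesh $h_n$ for $1\le k\le2^n$. For $1\le k,l\le2^n$, \eqref{eq:zeta} and \eqref{eq:algebra} give
\[
\zeta_{k+l,0}\,dt=\sqrt N\Big(\frac{d[\zeta_{k,0},\zeta_{l,0}]}{kl}-\zeta_{k-1,1}\zeta_{l-1,1}\,dt-\bar S(g_{k+l,0})\,dt\Big).
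\]
Integrate over a cell of length $h'=h_{n+1}$. The last term is known. Rule (c) estimates the covariation with error $O_s(\sqrt{h_nh'},\sqrt{h_n}\,h')$. By the common-noise step and rule (a), the product is resolved at a mesh of order $\sqrt{h_n}$, so rule (b) estimates its integral with the same error.

After multiplication by $\sqrt N$, this error becomes $O_s(h'^{3/2},h'^2)$. By rule (d), $\zeta_{k,0}$ is resolved at mesh $h_{n+1}$ for all $1\le k\le2^{n+1}$.

\smallskip
After $\ell$ doubling steps, $\zeta_{m+1,0}$ is resolved for every $m<2^\ell$. A further $m$ common-noise steps resolve $\zeta_{1,m}$ at a mesh of order $h_\ell^{2^{-m}}$. We take for $\bar h_N$ the largest of these meshes.
\end{proof}

\subsection{The corrected feedback}

\begin{proof}[Proof of Theorem~\ref{thm:main}(iii)]
Set $\widehat\theta^i=0$ on $[0,\bar h_N]$. For $k\ge1$ and $t\in(k\bar h_N,(k+1)\bar h_N]$, set
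\[
\widehat\theta^i_t=\sum_{m=0}^rp_m(t,u_i)\,\widehat\zeta_{1,m}(k\bar h_N).
\]
Fix $R>0$ and use the controls
\[
\alpha^i_t=\phi_t(u_i,\widehat X^i_t)-N^{-1/2}C_i\,\chi_R(\widehat\theta^i_t).
\]
On each cell, the closed loop is a linear SDE and the correction terms are determined by the past. It has a unique strong solution, and $\alpha\in\mathcal A^N(\nu_N)$. By \eqref{eq:Xhat},
\[
\sqrt N\eta^i_t=-C_i\chi_R(\widehat\theta^i_t)+O_*(\nu_N\sqrt N).
\]
Hence $|\eta_t|=O_*(1)$, with constants depending on $R$, and Proposition~\ref{prop:resolve} applies. Together with \eqref{eq:link} and the regularity of the $\zeta_{1,m}$, it gives
\begin{equation}\label{eq:eta}
\sqrt N\eta^i=-C_i\chi_R(\theta^i)+o(1)\qquad\text{in }L^4(dt\otimes d\P),
\end{equation}
uniformly in $i$ for fixed $R$.

By \eqref{eq:eta} and \eqref{eq:s1}, $|\eta_t|\le c|\delta_t|+O_*(1)+o(1)$, where only the last term depends on $R$. Apply \eqref{eq:s3} with $p=4$, Gronwall's lemma, and \eqref{eq:s1} again. This gives
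\[
\limsup_{N\to\infty}\ \sup_{i,t}\E|\theta^i_t|^4\le c,
\]
with $c$ independent of $R$.

Finally, \eqref{eq:s2} and \eqref{eq:eta} give $\sqrt N\beta^i=C_i(\theta^i-\chi_R(\theta^i))+o(1)$ in $L^2(dt\otimes d\P)$, uniformly in $i$. Since $|x-\chi_R(x)|^2\le x^4/R^2$, relation \eqref{eq:fund} yields $\limsup_NN\Delta_N(\nu_N)\le c/R^2$. We let $R\to\infty$.
\end{proof}

\section{Exact observation and the lifted feedback}\label{sec:exact}

We say that \emph{$|E|$ identifies the data} if labels with the same value of $|E|$ have the same local coefficients, and the same rows and columns in all three kernels. This holds when $|E|$ is injective, as in Remark~\ref{rem:example}, and in finite-type models with distinct values of $|E|$.

\begin{Proposition}[Vanishing observation noise]\label{prop:exact}
Suppose that Assumption~\ref{ass} holds and that $|E|$ identifies the data. Then, for every $N$,
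\[
\lim_{\nu\downarrow0}\Delta_N(\nu)=\Delta_N(0)=0\qquad\text{and}\qquad\Vd=\Vc.
\]
\end{Proposition}

\begin{proof}
Group the agents $j\ne i$ according to $|E_j|$, and let $\mathsf S^i_t$ be the vector of the sums of their states over these groups. By permutation symmetry, $\frac1N\sum_{j\ne i}\bar K^N_{ij}X^j=\kappa^i_t\cdot\mathsf S^i_t$ for a deterministic bounded function $\kappa^i$.

\smallskip\noindent\textit{Step 1: reconstruction.}
Let $\nu=0$ and $t>0$, and fix any admissible control. We claim that $(W^0,\mathcal O^i)$ on $[0,t]$ determines $\mathsf S^i$ on $[0,t]$. It determines $S(g_{1,0})$, which is $Z^i$ plus a constant. By \eqref{eq:algebra},
\begin{align*}
d[S(g_{k,0}),W^0]&=kS(g_{k-1,1})\,dt,\\
d[S(g_{k,0}),S(g_{1,0})]&=k\big(N^{-1}S(g_{k+1,0})+S(g_{k-1,1})S(g_{0,1})\big)dt.
\end{align*}
By induction it determines all the $S(g_{k,0})$. These are the moments of the finitely supported measure that puts mass $(NE_j^2)^{-1}$ at $y^j=y(u_j,X^j)$ for each $j\ne i$. They determine that measure.

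For $j\ne k$, the bracket of $y^j-y^k$ has density at least $E_j^2(y^j)^2$. By the occupation formula, the non-zero $y^j$ are almost surely distinct at almost every time. At such a time, the mass of a non-zero atom identifies its group. We obtain the sum of the $y^j$ over each group, and hence $\mathsf S^i$. Continuity gives the remaining times.

\smallskip\noindent\textit{Step 2: causal implementation.}
On a uniform grid $(t_k)$, consider
\[
\alpha^i_t=-C_i\big(K^N_{i,t}\widehat X^i_t+\kappa^i_t\cdot\vartheta^i_k+Y^N_{i,t}\big),\qquad t\in(t_k,t_{k+1}].
\]
First take $\nu=0$, $\vartheta^i_0=0$ and $\vartheta^i_k=\mathsf S^i_{t_k}$ for $k\ge1$. The second moments of the states are bounded uniformly in the mesh, so the gap in \eqref{eq:fund} tends to zero with the mesh.

Fix the grid. By Step 1, $\vartheta^i_k$ is an $L^2$ limit of bounded Lipschitz functions of $\xi^i$ and of finitely many values of $(W^i,W^0,\mathcal O^i)$ up to $t_k$. We substitute such functions \emph{backwards} in $k$. At stage $k$, the system before $t_k$ is unchanged and all later rules are already Lipschitz. The cost is therefore continuous in $\vartheta_k\in L^2$, and its total change can be made arbitrarily small.

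The resulting rules have a unique closed-loop solution for each $\nu\ge0$. They define a control in $\mathcal A^N(\nu)$ whose cost is continuous in $\nu$. When $\nu=0$, induction on $k$ recovers $\mathcal O^i$ and $\alpha^i$ from $(\xi^i,W^i,W^0,X^i)$. The control then also belongs to the decentralized class of \cite{Ahmed}.
\end{proof}

The lifted feedback of \cite[Section 11]{Ahmed} is $\alpha^{i,\rm lift}_t=N\int_{(i-1)/N}^{i/N}\phi_t(u,X^i_t)\,du$.

\begin{Corollary}[Exact order for the lifted feedback]
Under Assumption~\ref{ass}, if $r\ge1$, then $J^N(\alpha^{\rm lift})-\Vc\asymp1/N$. If in addition $|E|$ identifies the data, then $J^N(\alpha^{\rm lift})-\Vd\asymp1/N$.
\end{Corollary}

\begin{proof}
We have $|\eta^i|\le cN^{-1}(1+|X^i|+\sup_s|W^0_s|)$, except on the boundedly many cells that meet a block interface. On those cells the bound holds without the factor $N^{-1}$. Thus $|\eta|\le c|\delta|+O_*(1)$, and the upper bound follows as in Theorem~\ref{thm:main}(i).

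For the lower bound, take $\nu=N^{-3/2}$ and evaluate the same feedback at $\widehat X^i$. This gives a control in $\mathcal A^N(\nu)$. By \eqref{eq:Xhat} and Gronwall's lemma, the vector $\beta$ changes by $O(\nu\sqrt N)=o(1)$ in $L^2(dt\otimes d\P)$. We conclude by \eqref{eq:fund} and Theorem~\ref{thm:main}(ii) with $\ell=1$. The last assertion follows from Proposition~\ref{prop:exact}.
\end{proof}

\section{Conclusion}

In the scalar model considered here, when $r\ge1$, the bound of \cite{Ahmed} for the lifted feedback improves to $1/N$ and no further. Other decentralized strategies improve on this order exactly when $r$ is finite and the observation noise is $o(N^{1/2-2^\ell})$, with $\ell=\lceil\log_2(r+1)\rceil$, or possibly at superpolynomial precision when $r=\infty$. We have not determined the limit of $N\Delta_N$ above the threshold, nor the precision that is needed when $r=\infty$. Vector states, random coefficients and controlled volatility are also left open.

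\appendix

\section{Proof of Lemma~\ref{lem:ric}}\label{app:ric}

The function $K$ is a bounded solution of a scalar ODE whose data are Lipschitz in $u$, so it is Lipschitz. In the second equation of \eqref{eq:ric}, regard the factors $\bar K(w,v)$ as given. The row $\bar K(u,\cdot)$ then solves a linear ODE in $L^2(I)$. Its operator, source and terminal value are bounded and Lipschitz in $u$. Hence $u\mapsto\bar K_t(u,\cdot)$ has a version that is bounded and Lipschitz with values in $L^2(I)$.

By symmetry, the same is true for the columns. The integral term is therefore a bounded Lipschitz function of $(u,v)$. Solving the remaining scalar linear ODE gives the claims for $\bar K$ and $\partial_t\bar K$. The equation for $Y$ is linear with Lipschitz data.

The finite Riccati system \cite[Section 7]{Ahmed} can be written as follows. Let $\mathbf P=NP^N$, $\mathbf p=Np^N$, $\mathbf B=\operatorname{diag}(B_i)+N^{-1}(G_{ij})$ and $\mathbf C=\operatorname{diag}(C_i)$. Then
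\begin{align*}
-\dot{\mathbf P}&=\operatorname{diag}(Q_i+E_i^2\mathbf P_{ii})+N^{-1}(G^Q_{ij})+\mathbf B^\top\mathbf P+\mathbf P\mathbf B-\mathbf P\mathbf C^2\mathbf P,\\
-\dot{\mathbf p}&=\mathbf P(A_i)_i+(D_iE_i\mathbf P_{ii})_i+\mathbf B^\top\mathbf p-\mathbf P\mathbf C^2\mathbf p.
\end{align*}
Consider \eqref{eq:ric} on the grid, with unknowns $(k_i,\bar k_{ij},\mathbf p_i)$ and with integrals replaced by grid averages. Add $E_i^2\bar k_{ii}/N$ to its first equation and $D_iE_i\bar k_{ii}/N$ to its third. Substitution shows that any solution gives a solution of the finite system through $\mathbf P_{ij}=k_i\mathbf 1_{i=j}+\bar k_{ij}/N$, with the correct terminal value.

The vector field of the grid system is Lipschitz on bounded sets for the maximum norm, uniformly in $N$. The sampled continuum solution satisfies that system up to an error $O(1/N)$ and has the same terminal value. By Gronwall's lemma and continuation, for large $N$ the grid solution exists on $[0,T]$ and stays within $c/N$ of it. Since $K^N_i=k_i+\bar k_{ii}/N$ and $\bar K^N_{ij}=\bar k_{ij}$, the lemma follows. \qed

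\section{Proof of Lemma~\ref{lem:gram}}\label{app:gram}

The bound on $\bar\Gamma$ follows from the moments of $\sup_t|\widetilde X^j_t|$. We now bound its inverse. For a polynomial $P$ of degree at most $d=2^{\ell-1}$, let $|P|$ be the norm of its coefficient vector. Since the initial law has infinite support, $\E P(\xi^j)^2\ge c|P|^2$.

By linearity, $\widetilde X^j_t=F^j_t\xi^j+\Theta^j_t$, where $F^j>0$ and $\Theta^j$ are functions of $(W^j,W^0)$. The suprema in time of $1/F^j$ and $|\Theta^j|$ are $O_*(1)$. Therefore
\[
\omega_j:=\E\Big[\sup_t\Big(1+\frac{1+|\Theta^j_t|}{F^j_t}\Big)^{2d}\,\Big|\,\Fc^0_T\Big]=O_*(1).
\]
Inverting the affine substitution gives $|P|\le c\,(1+(1+|\Theta|)/F)^d\,|P(F\,\cdot+\Theta)|$. We integrate first over $\xi^j$ and then apply Jensen's inequality. For all $t$ and $P$, this yields
\[
\E\big[P(\widetilde X^j_t)^2\mid\Fc^0_T\big]\ge c|P|^2/\omega_j.
\]

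Let $f$ be a linear combination of the elements of $\mathcal B$ with coefficient vector $a$, and let $P_v=(\sigma f')(t,v,\cdot)$. With $u=u_i$ we have
\[
\sigma g'_{k,m}=\frac{k\,\rho(u,v)^m}{E(v)}\,y^k,\qquad\sigma f_*'=\frac{\bar K_t(u,v)}{E(v)G(u,v)}\,y.
\]
For each $v$, $y$ is a non-constant affine function of $x$. Compare the powers of $y$, using \eqref{eq:indep} for the first power and $m<q$ for the others. This shows that $P_v$ vanishes for almost every $v$ only if $a=0$.

By compactness, $\int_I|P_v|dv\ge c|a|$ uniformly in $(t,u)\in[t_0,t_1]\times\mathcal U$. Since $P_v$ is Lipschitz in $v$, the same bound holds for grid averages when $N$ is large. By Cauchy--Schwarz,
\[
a^\top\bar\Gamma_ta\ge\frac cN\sum_{j\ne i}\frac{|P_{u_j}|^2}{\omega_j}\ge c|a|^2\Big(\frac1N\sum_j\omega_j\Big)^{-1}.
\]
The last average is $O_*(1)$, which proves the lemma. \qed

\end{document}
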